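# The Price of Unknown Covariates in Minimax Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In online linear regression, every covariate sequence has its own minimax regret $V$, attained by a learner who sees that sequence in advance. We ask how close a learner can come to $V$, on all sequences at once, without knowing the future covariates, their covariance, or the horizon.

We settle this question up to universal constants for the unit $\ell_1$ ball in $\mathbb R^d$, with square loss and with labels and covariate entries in $[-1,1]$. The best possible factor is of order $(\log d)^{2/3}$. More precisely, one strategy has regret at most a constant times $V\sqrt{\log d}$, $V^{3/2}\sqrt{\log d}$ or $V(\log d)^{2/3}$, according as $V$ is below $1$, between $1$ and $(\log d)^{1/3}$, or larger. This trade-off is optimal at every level up to $\sqrt d$.

For a general norm, we show that the worst factor over subspaces of its $\ell_2$-sums equals its one-sided randomized martingale transform constant, again up to universal constants. Our strategies are defined by value functions and are not claimed to be computationally efficient.

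## 1 Introduction

Let $E$ be a finite-dimensional normed space with unit ball $B$. In round $t$, the adversary reveals a covariate $x_t\in E^*$ with $\|x_t\|_*\le1$, the learner predicts $\hat y_t\in\mathbb R$, and the adversary reveals a label $y_t\in[-1,1]$. The regret after $T$ rounds is
$$R_T=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\theta\in B}\sum_{t=1}^T(\langle\theta,x_t\rangle-y_t)^2 .$$
Since the loss is convex, we only consider deterministic strategies. A learner who is given $x_1^T=(x_1,\dots,x_T)$ in advance can guarantee the *fixed-design minimax regret*
$$V(x_1^T)=\inf_{\hat y_1}\sup_{y_1}\cdots\inf_{\hat y_T}\sup_{y_T}R_T .$$
No regret bound that depends only on the covariates can be smaller than $V$.

Call a strategy *horizon-independent* if $\hat y_t$ depends only on $x_1^t$ and $y_1^{t-1}$. For unconstrained least squares, Malek and Bartlett [2018] showed that the fixed-design minimax strategy can be played without seeing the future. They require a covariance budget that is announced in advance, together with further constraints on the covariates. We study what is lost when nothing is announced.

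Define $\operatorname{Price}(E)$ as the infimum of all $K$ for which some horizon-independent strategy satisfies
$$R_T\le K\,V(x_1^T)\qquad\text{for all }T,\ x_1^T,\ y_1^T .$$
Such a guarantee holds on each sequence, so it also covers adaptively chosen covariates. It makes the learner profit from low rank, correlated features, and any other structure that would help if the design were known.

**Our contributions.** The main result concerns $E=\ell_1^d$. This is the Lasso constraint, or equivalently aggregation over the symmetric convex hull of any $d$ bounded predictors. For $d\ge2$, set
$$n=\ln(2d),\qquad \varphi(v)=v\sqrt{n\left(1+\min\{v,n^{1/3}\}\right)} .\tag{1}$$
Theorem 1 gives a horizon-independent strategy with $R_T=O(\varphi(V(x_1^T)))$. Theorem 2 shows that, for each $0<v\le\sqrt d$, every strategy suffers regret $\Omega(\varphi(v))$ on some sequence with $V\le v$. Hence
$$\operatorname{Price}(\ell_1^d)=\Theta\big((\log d)^{2/3}\big).$$

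Theorem 3 treats general norms. It identifies the worst price among subspaces of $\ell_2$-sums of $E$ with a martingale constant $\beta(E)$. For $\ell_1^d$ that constant is at least of order $\log d$, so the exponent $2/3$ needs a different argument.

**Outline.** Section 2 bounds $V$ from below by a concave program. Section 3 reduces the construction of a strategy to a martingale inequality. Sections 4 and 5 prove the upper and lower bounds for $\ell_1^d$, and Section 6 turns to general norms.

### 1.1 Related work

Online regression with $\ell_1$-bounded weights goes back to Foster [1991]. Gerchinovitz and Yu [2011] studied its minimax regret in the worst case over covariates. The classical design-dependent bounds of Vovk [2001] and Azoury and Warmuth [2001] are for the Euclidean penalty.

For unconstrained weights, the fixed-design game was studied by Bartlett et al. [2015], Gaillard et al. [2019] and Qian et al. [2024]. Chen et al. [2026] proved that, with unknown covariates and $d\ge2$, regret against all of $\mathbb R^d$ can be linear in $T$. Some normalization like ours is therefore needed.

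The closest earlier work is that of Foster et al. [2017]. For Lipschitz losses, they relate regret bounds in terms of empirical Rademacher complexity to martingale decoupling, and their general bound carries a factor $O(\log d)$ for $\ell_1^d$. The decoupling constant of $\ell_\infty^d$ has order $\sqrt{\log d}$ [Cox and Geiss, 2018], which corresponds to our first regime. For square loss, however, Rademacher complexity can be of order $\sqrt T$ when $V$ is logarithmic in $T$. To our knowledge, the optimal comparison with $V$ on the $\ell_1$ ball was not known. Our result shows that curvature makes advance knowledge of the design worth more than the decoupling constant.

Several tools are borrowed. Lemma 3 adapts the offset symmetrization of Rakhlin and Sridharan [2014] and the adaptive framework of Foster et al. [2015]. Section 4 uses log-determinant design weights [Kiefer and Wolfowitz, 1960], Maurey's sampling idea [Pisier, 1981], a leave-one-out argument in the manner of Forster and Warmuth [2002], and information bounds on selection bias [Russo and Zou, 2016]. Binary search trees are a standard way to separate known from unknown instances [Ben-David et al., 1997].

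## 2 Fixed-Design Regret and Martingales

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Let $\varepsilon_1,\dots,\varepsilon_T$ be independent fair signs. A sequence is *predictable* if its $t$th term depends only on $\varepsilon_1^{t-1}$. A *tree* is a predictable sequence of covariates.

For $z_1,\dots,z_T\in E$, define
$$Q(z;x)=\sum_{t=1}^T\Big(2\langle z_t,x_t\rangle-\sum_{s\le t}\langle z_t,x_s\rangle^2\Big),\qquad \|z\|_{\rm rad}^2=\mathbb E\Big\|\sum_t\varepsilon'_tz_t\Big\|^2,$$
where the expectation is over a fresh sequence $\varepsilon'$ of fair signs. Let
$$\Gamma(x_1^T)=\max\{Q(z;x):\|z\|_{\rm rad}\le1\}.$$

By Jensen's inequality, replacing some $z_t$ by zero cannot increase $\|z\|_{\rm rad}$. It follows that appending zero covariates leaves $\Gamma$ unchanged. Padding $z$ with zeros shows that $\Gamma(x_1^t)$ is nondecreasing in $t$. Since $Q(z/\rho;x)\ge Q(z;x)/\rho$ for $\rho\ge1$, we also have
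$$Q(z;x)\le\max\{1,\|z\|_{\rm rad}\}\,\Gamma(x).\tag{2}$$

A *random comparator* is a function $\theta=\theta(\varepsilon)$ with values in $B$. Its martingale $\theta_t=\mathbb E[\theta\mid\varepsilon_1^t]$ stays in $B$, and $\theta_t-\theta_{t-1}=\varepsilon_tz_t$ for a predictable $z$. Given a tree $x$, we always write
$$f_t=\langle\theta,x_t\rangle,\qquad \mu_t=\langle\theta_{t-1},x_t\rangle .$$

**Lemma 1.** *For every tree and random comparator,*
$$\mathbb E\langle f,\varepsilon\rangle=\mathbb E\sum_t\langle z_t,x_t\rangle,\qquad \mathbb E|f-\mu|^2=\mathbb E\sum_{s\le t}\langle z_t,x_s\rangle^2 .$$
*In particular, $\mathbb EQ(z;x)=2\mathbb E\langle f,\varepsilon\rangle-\mathbb E|f-\mu|^2$.*

*Proof.* We have $f_s-\mu_s=\sum_{t\ge s}\varepsilon_t\langle z_t,x_s\rangle$. The summands are orthogonal, and only the first is correlated with $\varepsilon_s$. Also $\mathbb E\,\varepsilon_s\mu_s=0$. □

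**Lemma 2.** *For every covariate sequence, $\Gamma(x_1^T)\le16\,V(x_1^T)$.*

*Proof.* Let $z$ attain $\Gamma$, and let $q_t$ be the $t$th summand of $Q(z;x)$. Then $q_t\ge0$, since otherwise setting $z_t=0$ would increase $Q$. Also $\|z_t\|\le1$.

Let $\tau$ be the first time that $\|\sum_{s\le t}\varepsilon_sz_s\|>2$, with $\tau=T$ if there is none. Doob's inequality gives $\mathbb P(\tau\ge t)\ge3/4$ for all $t\le T$. The martingale $\theta_t=\frac16\sum_{s\le t\wedge\tau}\varepsilon_sz_s$ has norm at most $1/2$, so the labels $y_t=\mu_t+\varepsilon_t/2$ lie in $[-1,1]$.

On these labels every learner has expected loss at least $T/4$. The comparator $\theta_T$ has expected loss $T/4-\mathbb E\langle f,\varepsilon\rangle+\mathbb E|f-\mu|^2$. By Lemma 1,
$$V\ge\sum_t\mathbb P(\tau\ge t)\Big(\frac{\langle z_t,x_t\rangle}{6}-\frac1{36}\sum_{s\le t}\langle z_t,x_s\rangle^2\Big)\ge\frac34\sum_t\frac{q_t}{12}=\frac{\Gamma}{16}.\qquad\square$$

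## 3 A Horizon-Independent Strategy

The next lemma lets us work with trees on which $\Gamma$ has a known bound. The resulting strategy does not need to know that bound.

**Lemma 3.** *Let $\psi\ge0$ satisfy $\psi(0)=0$, with $\psi(v)/v$ nondecreasing. Suppose that $\mathbb EQ(z;x)\le\psi(v)$ for every $v>0$, every tree with $\Gamma\le v$ on all paths, and every random comparator. Then some horizon-independent strategy satisfies*
$$R_T\le8\,\psi\big(2\Gamma(x_1^T)\big)$$
*for all $T$ and all data.*

*Proof.* **Removing the bound on $\Gamma$.** Take any tree and random comparator. Put round $t$ in epoch $k\in\mathbb Z$ if $\Gamma(x_1^t)\in(2^{k-1},2^k]$. Epochs are intervals, and membership is predictable. A round with $\Gamma(x_1^t)=0$ has $x_t=0$ and contributes nothing positive to $Q$.

Condition on the signs preceding the first round of epoch $k$. Freeze the earlier covariates, replace the covariates after the epoch by zero, and let the martingale move only during the epoch. This gives a random comparator and a tree with $\Gamma\le2^k$. The conditional expected contribution of the epoch to $Q$ is therefore at most $\psi(2^k)$. Since $\psi(2^{k-1})\le\psi(2^k)/2$, summing over nonempty epochs gives
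$$\mathbb EQ(z;x)\le2\,\mathbb E\psi(2\Gamma(x)).$$

Write $\Phi=8\psi(2\Gamma)$. For any predictable real sequence $\nu$, we have $\mathbb E\langle\nu,\varepsilon\rangle=0$ and $\mathbb E|f-\nu|^2\ge\mathbb E|f-\mu|^2$. Applying the last display to $\theta/2$ yields
$$\mathbb E\big[4\langle f-\nu,\varepsilon\rangle-|f-\nu|^2\big]\le4\,\mathbb EQ(z/2;x)\le\mathbb E\Phi(x).\tag{3}$$

**The value function.** For a history $H$ with covariates $x_H$ and real labels, let $L_H(\theta)$ be the square loss of $\theta$ on $H$. Define
$$W(H)=\sup\ \mathbb E\big[4\langle f-\nu,\varepsilon\rangle-|f-\nu|^2-L_H(\theta)-\Phi(x_H,x)\big].$$
The supremum is over trees $x$ of any finite depth, predictable $\nu$, and random comparators. By (3), $W(\emptyset)\le0$. Taking depth zero gives
$$W(H)\ge-\min_{\theta\in B}L_H(\theta)-\Phi(x_H).\tag{4}$$

Fix the next covariate $x'$ and a real number $a$. Continuations of the two histories $(H,x',a\pm2)$ can be joined at a root with covariate $x'$ and $\nu_1=a$, after padding the shorter one with zeros. The identity $4-(u-a\mp2)^2=\pm4(u-a)-(u-a)^2$ then gives
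$$4+\tfrac12W(H,x',a+2)+\tfrac12W(H,x',a-2)\le W(H).\tag{5}$$
By (4), (5) and induction, $W$ is finite everywhere.

**The prediction.** The function $G(y)=y^2+W(H,x',y)$ is a supremum of affine functions, so it is convex. The learner predicts $a=(G(1)-G(-1))/4$, clipped to $[-1,1]$. Put $g(y)=(a-y)^2+W(H,x',y)$. The choice of $a$, convexity, and (5) give
$$\max_{|y|\le1}g(y)=\frac{1+a}2g(1)+\frac{1-a}2g(-1)\le\frac{g(a+2)+g(a-2)}2\le W(H).$$
Thus the learner's cumulative loss plus $W$ never increases. It starts at most zero, and (4) completes the proof. □

The last two steps also apply when the future covariates are fixed and $\Phi=0$. They then give the following bound of Rakhlin and Sridharan [2014].

**Lemma 4.** *Let $\mathcal F=\{(\langle\theta,x_t\rangle)_{t\le T}:\theta\in B\}$. Then*
$$V(x_1^T)\le\sup_{\nu\ \mathrm{predictable}}\mathbb E\sup_{f\in\mathcal F}\big[4\langle f-\nu,\varepsilon\rangle-|f-\nu|^2\big]\le4\,\mathbb E\Big\|\sum_t\varepsilon_tx_t\Big\|_* .$$

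## 4 The Regret Bound for the $\ell_1$ Ball

**Theorem 1.** *Let $E=\ell_1^d$ with $d\ge2$. There is a horizon-independent strategy such that, for all $T$, all $x_t\in[-1,1]^d$ and all $y_t\in[-1,1]$,*
$$R_T\le192\,\varphi\big(32\,V(x_1^T)\big).$$
*In particular, $R_T=O(\varphi(V))=O\big((\log d)^{2/3}V\big)$ with universal constants.*

We first show that a small $\Gamma$ lets one regress each covariate on those seen so far, with small coefficients and small residuals. These coefficients depend on the whole sequence. We then refit them using only past rounds and a small sample of coordinates. Enlarging the sample improves the fit but reveals more about the future. Balancing these two effects gives the exponent $2/3$.

Throughout this section, fix $v>0$. Let $X$ be the $T\times d$ matrix with rows $x_t$, and let $a_1,\dots,a_{2d}\in\mathbb R^T$ be the columns of $X$ and $-X$.

### 4.1 Regression in hindsight

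**Lemma 5.** *If $\Gamma(x_1^T)\le v$, then there is a lower triangular $T\times T$ matrix $C$ with*
$$\|C\|_F^2\le v,\qquad\max_i|(I-C)a_i|\le v/2 .$$
*Moreover, the square of every entry of $X$ is at most $4v$.*

*Proof.* Completing squares gives
$$Q(z;x)=\min_C\Big(\|C\|_F^2+2\sum_t\Big\langle z_t,\ x_t-\sum_{s\le t}C_{ts}x_s\Big\rangle\Big).$$
Consider the compact convex set of $z$ with $\sum_{i\le d}(\sum_tz_{t,i}^2)^{1/2}\le1$. By Minkowski's inequality, $\|z\|_{\rm rad}\le1$ on this set. Maximizing over it and applying the minimax theorem, we get
$$\min_C\Big(\|C\|_F^2+2\max_i|(I-C)a_i|\Big)\le\Gamma\le v .$$
The last claim is trivial if $v>1/4$. Otherwise $C$ has operator norm at most $1/2$, so $|a_i|\le v$. □

Let $a_i^t\in\mathbb R^t$ consist of the first $t$ entries of $a_i$, and let $e_t$ be the last basis vector of $\mathbb R^t$. For weights $w\in\mathbb R_+^{2d}$, define
$$M_t(w)=I+\sum_iw_i\,a_i^t(a_i^t)^\top,\qquad F_t(w)=\min_{r\in\mathbb R^t}\Big(|e_t-r|^2+\sum_iw_i\langle r,a_i^t\rangle^2\Big).$$
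The minimizer is $r_t(w)=M_t(w)^{-1}e_t$, and $F_t(w)=1-(M_t(w)^{-1})_{tt}$. The function $F_t$ is nondecreasing in $w$. If $\Gamma(x_1^T)\le v$, substituting the rows of $I-C$ for $r$ gives
$$\sum_{t=1}^TF_t(w)\le v+\frac{v^2}4\|w\|_1 .\tag{6}$$

### 4.2 Weights that make the regression stableSet $\gamma=7v^2$ and $w_0=0$. With ties broken by a fixed rule, choose
$$w_t\in\operatorname*{argmax}_{w\ge w_{t-1}}\ \big\{\ln\det M_t(w)-\gamma\|w\|_1\big\},$$
where the inequality is coordinatewise. The maximum exists because the first term grows only logarithmically. The vector $w_t$ depends only on $x_1^t$ and $v$.

**Lemma 6.** *For all $t$ and $i$, we have $(a_i^t)^\top M_t(w_t)^{-1}a_i^t\le\gamma$. If $\Gamma(x_1^T)\le v$, then $\|w_T\|_1\le1/v$.*

*Proof.* The first claim says that increasing the $i$th weight does not improve the objective.

Since $\det M_t(w)\ge\det M_{t-1}(w)$, the optimal value is nondecreasing in $t$. Hence $\ln\det M_T(w_T)\ge\gamma\|w_T\|_1$. Suppose that $\|w_T\|_1>1/v$. By concavity, the rescaling $w$ of $w_T$ with $\|w\|_1=1/v$ satisfies $\ln\det M_T(w)\ge7v$.

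On the other hand, Lemma 5 gives
$$\frac1{1-F_t(w)}=\frac{\det M_t(w)}{\det M_{t-1}(w)}\le(M_t(w))_{tt}\le1+4v\|w\|_1=5 .$$
Using $-\ln(1-u)\le u/(1-u)$ and (6), we obtain
$$\ln\det M_T(w)\le5\sum_tF_t(w)\le\frac{25v}4,$$
which is a contradiction. □

For a list $J$ of column indices, let $u^J_i$ be $1/\gamma$ times the number of occurrences of $i$ in $J$. Let $A^J$ be the lower triangular matrix whose $t$th row is $r_t(w_t+u^J)$, padded with zeros. This row depends only on $x_1^t$, $J$ and $v$.

**Lemma 7.** *Suppose that $\Gamma(x_1^T)\le v$. Let $m\ge0$, let $i_0,\dots,i_m$ be i.i.d. column indices with any distribution, and put $J=(i_1,\dots,i_m)$. Then*
$$\|I-A^J\|_F^2\le\frac{5v}4+\frac m{28},\qquad \mathbb E|A^Ja_{i_0}|^2\le v^2+\frac{35v^3}{m+1}.$$

*Proof.* For any list $S$ of length $k$, monotonicity of the weights, (6) and Lemma 6 give
$$\|I-A^S\|_F^2+\frac1\gamma\sum_{i\in S}|A^Sa_i|^2\le\sum_tF_t(w_t+u^S)\le\sum_tF_t(w_T+u^S)\le\frac{5v}4+\frac k{28}.$$
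Taking $S=J$ proves the first claim. Now take $S=(i_0,\dots,i_m)$. The matrix $A^S$ does not depend on the order of the list, so exchangeability gives
$$\mathbb E|A^Sa_{i_0}|^2\le\gamma\Big(\frac{5v}{4(m+1)}+\frac1{28}\Big).$$
By the Sherman–Morrison formula,
$$(A^Ja_{i_0})_t=\Big(1+\frac1\gamma(a_{i_0}^t)^\top M_t(w_t+u^J)^{-1}a_{i_0}^t\Big)(A^Sa_{i_0})_t .$$
Since $M_t(w_t+u^J)\succeq M_t(w_t)$, Lemma 6 places the factor in $[1,2]$. Squaring, summing over $t$, and substituting $\gamma=7v^2$ proves the second claim. □

### 4.3 The cost of seeing the sample

*Proof of Theorem 1.* By Lemmas 2 and 3, it suffices to show that $\mathbb EQ(z;x)\le24\,\varphi(v)$ for every random comparator and every tree with $\Gamma\le v$ on all paths.

Since $\|\theta\|_1\le1$, there is a probability vector $p=p(\varepsilon)$ with $f=\sum_ip_ia_i$. Given $\varepsilon$, draw $i_0,\dots,i_m$ independently from $p$. Put $J=(i_1,\dots,i_m)$ and $A=A^J$, and define
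$$h_t=\mathbb E[\varepsilon_t\mid J,\varepsilon_1^{t-1}],\qquad h'_t=\mathbb E[\varepsilon_t\mid J,i_0,\varepsilon_1^{t-1}],\qquad\xi_t=\varepsilon_t-h_t .$$
The relative entropy between signs with means $b$ and $b'$ is at least $(b-b')^2/2$. Each index has entropy at most $n=\ln(2d)$. The chain rule for mutual information therefore gives
$$\mathbb E|h|^2\le2\,\mathrm I(J;\varepsilon)\le2mn,\qquad\mathbb E|h'-h|^2\le2\,\mathrm I(i_0;\varepsilon\mid J)\le2n .\tag{7}$$

The $\xi_t$ are martingale differences in the filtration generated by $J$ and the signs. In that filtration the rows of $A$ and the sequence $A\mu$ are predictable. Hence $\mathbb E\langle A\mu,\xi\rangle=0$. Together with $\mathbb E\langle\mu,\varepsilon\rangle=0$, this gives
$$\mathbb E\langle f,\varepsilon\rangle=\mathbb E\langle f-\mu,h\rangle+\mathbb E\big\langle f-\mu,(I-A)^\top\xi\big\rangle+\mathbb E\langle Af,\xi\rangle .\tag{8}$$

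Let $\rho^2=\mathbb E|f-\mu|^2$. We bound the three terms of (8) in turn, using Cauchy–Schwarz each time.

1. By (7), the first term is at most $\rho\sqrt{2mn}$.

2. The vector $(I-A)^\top\xi$ is a sum of predictable vectors multiplied by martingale differences of conditional variance at most one. Its second moment is at most $\mathbb E\|I-A\|_F^2$. By Lemma 7, the second term is at most $\rho\sqrt{5v/4+m/28}$.

3. We have $f=\mathbb E[a_{i_0}\mid\varepsilon,J]$, and $(Aa_{i_0})_t$ is determined by $(J,i_0,\varepsilon_1^{t-1})$. Thus the third term equals $\mathbb E\langle Aa_{i_0},h'-h\rangle$. By (7) and Lemma 7, applied conditionally on $\varepsilon$, it is at most $\sqrt{2n\,(v^2+35v^3/(m+1))}$.

Substitute these bounds into Lemma 1 and maximize over $\rho$. We obtain
$$\mathbb EQ(z;x)\le4mn+\frac{5v}2+\frac m{14}+2v\sqrt{2n\Big(1+\frac{35v}{m+1}\Big)} .$$
Choose $m=\lfloor v/n^{1/3}\rfloor$. Then $mn\le\varphi(v)$, $m\le v\le\varphi(v)$, and $v/(m+1)\le\min\{v,n^{1/3}\}$. The right side is at most $(4+3+2\sqrt{70})\,\varphi(v)\le24\,\varphi(v)$. □

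## 5 A Matching Lower Bound

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $E=\ell_1^d$, $d\ge2$ and $0<v\le\sqrt d$. There is a horizon $T$ such that every strategy that sees the covariates sequentially, even one that knows $T$ and $v$, incurs $R_T\ge c\,\varphi(v)$ on some data with $V(x_1^T)\le v$.*

Together with Theorem 1, the choice $v=\sqrt d$ proves that $\operatorname{Price}(\ell_1^d)=\Theta((\log d)^{2/3})$.

The adversary runs $m$ binary searches of depth $\ell$, at a scale $\alpha\in(0,1]$. Assume that $m2^\ell\le d$, and index $m2^\ell$ of the coordinates by pairs $(j,\eta)$ with $j\le m$ and $\eta\in\{\pm1\}^\ell$. The other coordinates are zero.

Draw independent uniform strings $\omega^1,\dots,\omega^m\in\{\pm1\}^\ell$. For $j=1,\dots,m$, and for each $k=1,\dots,\ell$ in turn, play a block of $m^2$ rounds with the covariate
$$x(j',\eta)=\alpha\,\eta_k\,\mathbf 1\{j'=j,\ \eta_1^{k-1}=(\omega^j)_1^{k-1}\}.$$
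This covariate does not reveal $\omega^j_k$. A learner who knows the design, however, can align the signs of the blocks, and then faces a class of small total variation. The next lemma, proved in Appendix A, makes this precise.

**Lemma 8.** *Suppose that $m=1$ or $\alpha=1$, and put $D=\alpha m^{3/2}\sqrt\ell$. Every design above satisfies $V\le C_0\min\{D,D^{2/3}\}$ for a universal $C_0\ge1$.*

*Proof of Theorem 2.* We use two ways of generating labels.

If $m=1$, take $y_k=\omega_k^1$. The learner has expected loss at least $\ell$, while the coordinate $(1,\omega^1)$ has loss $\ell(1-\alpha)^2$. The expected regret is at least $\alpha\ell$.

If $\alpha=1$, put $\delta=1/(4m)$. Given the strings, let the labels in block $(j,k)$ be independent signs with mean $\delta\omega_k^j$. The comparator with weight $\delta$ on each coordinate $(j,\omega^j)$ predicts these means exactly. The expected regret is therefore at least the sum over rounds of $\mathbb E(\hat y_t-\delta\omega_k^j)^2$.

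At the start of its block, $\omega_k^j$ is independent of everything that the learner has seen. The labels in the block carry at most $m^2\delta^2=1/16$ nats about it. As in (7), its posterior mean then has second moment at most $1/8$ throughout the block. Each block contributes at least $\frac78m^2\delta^2\ge1/20$, so the expected regret is at least $m\ell/20$.

Now put $u=v/C_0$ and $\ell=\max\{1,\lfloor\frac12\log_2d\rfloor\}$. Then $\ell$ is within a constant factor of $n$, and $m2^\ell\le d$ for every integer $m\le\sqrt d$. Choose the parameters as follows.

| Range | $m$ | $\alpha$ | Expected regret at least |
|---|---|---|---|
| $u\le1$ | $1$ | $u/\sqrt\ell$ | $u\sqrt\ell$ |
| $1<u\le\ell^{1/3}$ | $1$ | $u^{3/2}/\sqrt\ell$ | $u^{3/2}\sqrt\ell$ |
| $u>\ell^{1/3}$ | $\lfloor u/\ell^{1/3}\rfloor$ | $1$ | $u\ell^{2/3}/40$ |

In each case Lemma 8 gives $V\le v$ for every realization, and the last column is at least a universal multiple of $\varphi(v)$. Some realization attains the expected regret. □

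## 6 General Norms

Let $\beta(E)$ be the least constant such that every predictable $E$-valued sequence $z$ satisfies
$$\mathbb E\Big\|\sum_t\varepsilon'_tz_t\Big\|^2\le\beta(E)^2\,\mathbb E\Big\|\sum_t\varepsilon_tz_t\Big\|^2 .$$
This is the dyadic form of the one-sided randomized martingale transform constant, often called the $\mathrm{UMD}^+$ constant [Garling, 1990]. Write $\ell_2^k(E)$ for $E^k$ with the norm $(\sum_j\|\theta_j\|^2)^{1/2}$. Regression over a subspace of $\ell_2^k(E)$ uses a group norm and linear constraints on the weights.

**Theorem 3.** *For every nonzero finite-dimensional normed space $E$,*
$$\frac{\beta(E)}{60}\le\sup\big\{\operatorname{Price}(E'):E'\text{ a subspace of }\ell_2^k(E),\ k\ge1\big\}\le768\,\beta(E).$$

Thus a family of spaces that is closed under subspaces and finite $\ell_2$-sums has bounded price exactly when it has bounded $\beta$.

*Proof of the upper bound.* Summing the defining inequality over components shows that $\beta(E')\le\beta:=\beta(E)$. Also $\beta\ge1$. A random comparator satisfies $\|\theta-\theta_0\|\le2$, so $\mathbb E\|z\|_{\rm rad}\le2\beta$. If $\Gamma\le v$ on all paths, then (2) gives $\mathbb EQ\le3\beta v$. Lemmas 2 and 3 finish the proof. □

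The lower bound is proved in Appendix B.

The passage to subspaces of sums cannot be omitted. Let $d=2^\ell$, and let $\theta_t$ be the uniform distribution on the coordinates $\eta\in\{\pm1\}^\ell$ that begin with $\varepsilon_1^t$. The coordinates that first differ from $\varepsilon$ at level $t$ contribute at least $1/2$ to $\mathbb E\|\sum_s\varepsilon'_sz_s\|_1$. Hence $\beta(\ell_1^d)\ge\ell/4$, whereas the price of $\ell_1^d$ has order $\ell^{2/3}$.

## 7 Conclusion

On the $\ell_1$ ball, advance knowledge of the covariates improves the regret by a factor of order at most $(\log d)^{2/3}$, and this factor is attained. The function $\varphi$ describes the trade-off at every level of fixed-design regret up to $\sqrt d$.

Two questions remain open here. The strategy of Lemma 3 evaluates a supremum over trees, and we do not know a polynomial-time strategy with the guarantee of Theorem 1. Theorem 3 characterizes families of norms, but it does not give the price of each individual norm, such as the nuclear norm.

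## A The Proof of Lemma 8

In this appendix, $\lesssim$ hides universal constants. Multiply the entries in block $(j,k)$ by $\omega_k^j$. This preserves Euclidean distances and Rademacher averages. On the blocks of search $j$, column $(j,\eta)$ becomes $\alpha(1,\dots,1,-1,0,\dots,0)$ or $\alpha(1,\dots,1)$.

If $D<1$, then $m=1$. For a simple random walk $S_k$, Lemma 4 and Doob's inequality give
$$V\le12\alpha\,\mathbb E\max_{k\le\ell}|S_k|\le24D .$$

Assume now that $D\ge1$. In both permitted cases we then have $m\le D^{2/3}$. Let $b_j$ be the $\ell_1$ mass of a comparator on search $j$. On that search, its predictions are the difference of two nonincreasing sequences of length $m^2\ell$ with values in $[0,2\alpha b_j]$.

We use the following covering bound. The nonincreasing sequences of length $N$ with values in $[0,b]$ have a Euclidean $s$-net of log-cardinality $\lesssim b\sqrt N/s$ [van der Vaart and Wellner, 1996, Theorem 2.7.5].

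Round each $b_j$ up to a multiple of $1/m$. The rounded masses sum to at most $2$, so there are at most $\binom{3m}m\le8^m$ possibilities. Cover each search to radius $s/\sqrt m$. The covering numbers of the class $\mathcal F$ in Lemma 4 then satisfy
$$\ln\mathcal N(\mathcal F,s)\lesssim m+\frac Ds\lesssim\frac Ds\qquad\text{for }0<s\le r:=D^{1/3}.$$

Take an $r$-net inside $\mathcal F$ of log-cardinality $\lesssim D/r$, and let $f^\circ$ be a net point nearest to $f$. Since $|f-\nu|^2\ge\frac12|f^\circ-\nu|^2-r^2$, Lemma 4 gives
$$V\le\sup_\nu\mathbb E\max_{f^\circ}\Big[4\langle f^\circ-\nu,\varepsilon\rangle-\tfrac12|f^\circ-\nu|^2\Big]+r^2+4\,\mathbb E\sup_{g\in\mathcal F-\mathcal F,\ |g|\le r}\langle g,\varepsilon\rangle .$$
For each fixed $f^\circ$, the exponential of $1/16$ times the bracket has mean at most one, because $\cosh u\le e^{u^2/2}$. The first term is therefore $\lesssim D/r$. By Dudley's entropy integral, the last term is $\lesssim\int_0^r\sqrt{D/s}\,ds\lesssim\sqrt{Dr}$. All three terms are $\lesssim D^{2/3}$. □

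## B The Proof of the Lower Bound in Theorem 3

We first refine a nearly extremal martingale so that its dual norm is small on random sign patterns. We then symmetrize over the tree, which turns the coordinate functionals into predictable covariates.

**A nearly extremal martingale.** For fair signs $\sigma_1,\dots,\sigma_K$, choose differences $D_k=\sigma_kz_k(\sigma_1^{k-1})$ and define
$$M=\sum_kD_k,\qquad N_0(a)=\Big\|\sum_k\varepsilon'_ka_kD_k\Big\|_{L_2}.$$
We may arrange that $\|M\|_{L_2}=1$, that $N_0(\mathbf 1)\ge\frac{29}{30}\beta(E)$, and, after a small perturbation, that no $D_k$ vanishes identically.

The norm $N_0$ is invariant under coordinate sign changes. Hence there are $c_k\ge0$ with $\sum_kc_k=N_0(\mathbf 1)$ and $\sum_kc_ka_k\le N_0(a)$ for all $a$. In particular, $c_k\le\|D_k\|_{L_2}$.

**Refinement.** Put $m=4K^2$, and realize each $\sigma_k$ as the majority of its own block of $2m+1$ fair signs. Reveal all $T=K(2m+1)$ signs in order. The martingale differences of $M$ are now $d_{kj}=\delta_{kj}z_k$, where the $\delta_{kj}$ are the martingale differences of $\sigma_k$.

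Identify $t$ with $(k,j)$. Define the norm $N(b)=\|\sum_tb_td_t\|_{L_2}$ on $\mathbb R^T$, and let $N^*$ be its dual. Set $w_{kj}=c_k/m$ for $j\le m$ and $w_{kj}=0$ otherwise. We claim that
$$\mathbb E\,N^*\big((\varepsilon_tw_t)_t\big)\le29 .\tag{9}$$

Fix $b$, and put
$$Y_k=\sigma_k\sum_jb_{kj}\delta_{kj},\qquad\bar b_k=\mathbb EY_k,\qquad a_k=\mathbb E|Y_k-\bar b_k| .$$
Flipping all signs in block $k$ reverses $\sigma_k$ and preserves $Y_k$. The $Y_k$ are therefore independent of each other and of $\sigma$. Moreover, $N(b)=\|\sum_kY_kD_k\|_{L_2}$.

Jensen's inequality gives $\|\sum_k\bar b_kD_k\|_{L_2}\le N(b)$, and a martingale difference has at most twice the norm of the sum. Symmetrizing the $Y_k$ with independent copies and averaging their absolute values bounds $N_0(a)$. These two steps yield
$$c_k|\bar b_k|\le2N(b),\qquad N_0(a)\le2N(b).\tag{10}$$

Within one block, $\delta_{kj}$ is the $j$th sign times the conditional probability, given the earlier signs, that the other $2m$ signs are tied. This probability has mean $\binom{2m}m4^{-m}\ge1/(2\sqrt m)$. For $j\le m$ it is at most $1/\sqrt m$, since more than $m$ of the other signs are still unrevealed.

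Let $g=(b_{kj}-\bar b_k)_{j\le m}$ and $Z=\sum_{j\le m}g_j\delta_{kj}$. Orthogonality gives $\mathbb EZ^2\ge|g|^2/(4m)$. Expanding one increment at a time gives $\mathbb EZ^4\le3|g|^4/m^2$. The variable $Z$ is a conditional expectation of $\sigma_k(Y_k-\bar b_k)$, so Hölder's inequality yields
$$a_k\ge\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{|g|}{14\sqrt m}\ge\frac1{14m}\sum_{j\le m}|b_{kj}-\bar b_k| .$$
Write $\bar\varepsilon_k=m^{-1}\sum_{j\le m}\varepsilon_{kj}$. Together with (10), this gives
$$\sum_t\varepsilon_tw_tb_t\le14\sum_kc_ka_k+\sum_kc_k|\bar b_k||\bar\varepsilon_k|\le\Big(28+2\sum_k|\bar\varepsilon_k|\Big)N(b).$$
Since $\mathbb E|\bar\varepsilon_k|\le1/(2K)$, the claim (9) follows.

**Symmetrization.** View $M$ and the $d_t$ as functions on $\{\pm1\}^T$. Attach an independent fair sign $s(\cdot)$ to each node of the binary tree, and define the random automorphism $(\pi\omega)_t=\omega_t\,s(\omega_1^{t-1})$.

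For each leaf $\eta$, let $\theta_\eta$ be the function $\pi\mapsto M(\pi\eta)$. It is a unit vector in $L_2(\pi;E)$, which is isometric to a finite $\ell_2$-sum of copies of $E$. Let $E'$ be the span of these vectors.

Write $h_t^\omega(\eta)=\eta_t\mathbf 1\{\eta_1^{t-1}=\omega_1^{t-1}\}$. Given $a\in\mathbb R^T$, the Hahn–Banach theorem provides $\chi:\{\pm1\}^T\to E^*$ with $\|\chi\|_{L_2}=N^*(a)$ and $\mathbb E\langle d_t,\chi\rangle=a_t$ for all $t$. For any leaves $\omega$ and $\eta$,
$$\mathbb E_\pi\big\langle\theta_\eta(\pi),\chi(\pi\omega)\big\rangle=\sum_ta_t\,\omega_t\,h_t^\omega(\eta).\tag{11}$$
Indeed, $d_t(\pi\eta)$ equals $d_t(\pi\omega)$ before the first disagreement of $\omega$ and $\eta$, and equals its negative at that level. At later levels it has conditional mean zero given $\pi\omega$.

The left side of (11) extends to a linear functional on $E'$ of norm at most $N^*(a)$. In particular, each $h_t^\omega$ defines an element of $(E')^*$ that depends only on $\omega_1^{t-1}$.

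**The adversary.** Draw $\omega$ uniformly, and play $x_t=\alpha w_th_t^\omega$ and $y_t=\omega_t$. Here $\alpha>0$ is small enough that the covariates lie in the dual unit ball.

The learner has expected loss at least $T$, and $\theta_\omega$ has loss $\sum_t(1-\alpha w_t)^2$. The expected regret is thus at least $2\alpha N_0(\mathbf 1)-O(\alpha^2)$. On every path, Lemma 4, (9) and (11) give $V(x_1^T)\le116\,\alpha$. Letting $\alpha\to0$, we conclude that
$$\operatorname{Price}(E')\ge\frac{N_0(\mathbf 1)}{58}\ge\frac{\beta(E)}{60}.\qquad\square$$
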